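# A necessary and sufficient continuous mapping theorem for outer almost sure weak convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sequences of random maps preserve the outer almost sure weak convergence used in bootstrap theory. The maps may depend on both the sample and the resampling mechanism, and need not be measurable. Our criterion is always sufficient. It is also necessary when the limit laws are fixed and separable, the resampling space is nonatomic, and at least one convergent input sequence exists. It says that, asymptotically, each map ignores either the resampling randomness or its own argument. The proof rests on a nonasymptotic two-sided inequality, which also covers convergence in outer probability and several inputs with unknown dependence. We apply the result to self normalised processes in empirical likelihood.

## 1 Introduction and main results

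### 1.1 Introduction

Bootstrap Donsker theorems assert that a resampled process converges weakly, conditionally on the sample. In applications this process is then transformed by a map, which is often random itself. One therefore needs to know which maps preserve the convergence.

For nonrandom maps and unconditional convergence, the extended continuous mapping theorem gives a sufficient condition (see [1, Theorem 5.5] and [8, Theorem 1.11.1]). Topsøe [7] found a necessary and sufficient one for Borel laws on separable spaces. Conditional versions for a fixed map can be found in [6, §10.1.4]. Varron [10] treated outer almost sure weak convergence and maps depending on the sample. He assumes that, for almost every sample, the maps converge continuously at all points of a fixed separable set, and that their local suprema are measurable. Recently, Kojevnikov [5, Lemma 2.3(b)] allowed random comparison laws that vary with $n$. His random maps are Carathéodory maps between Polish spaces, with asymptotically negligible moduli of continuity. These conditional results give sufficient conditions, and in all of them the map is nonrandom once the conditioning is done.

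In this article we give a criterion for arbitrary maps, which may also depend on the resampling weights, as they do for a studentised bootstrap statistic. Its sufficiency requires neither measurability nor separability, allows random laws varying with $n$, and implies the main theorem of [10]. Our main contribution is its necessity, proved under assumptions (H1) and (H2) below. For fixed separable limit laws, these only ask for a nonatomic resampling space and one convergent input sequence. Necessity takes the form of a dichotomy which has no counterpart for nonrandom maps: a map that preserves convergence is close either to a function of its argument alone, or to a function of the resampling randomness alone.

Several ideas are borrowed. Controlling oscillations outside a set of small limit measure goes back to Topsøe [7]. We measure exceptional subsets of a product by their *thickness*, in the sense of Vershik, Zatitskiy and Petrov [11], and we use the finite case of the duality for marginal problems [4]. Lemma 3 starts from the classical exchange argument showing that a cost with the same integral under all couplings is additive. Its conclusion is in the spirit of the Friedgut–Kalai–Naor theorem [3]. Lemma 4 uses the random partition of Călinescu, Karloff and Rabani [2].

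### 1.2 The probabilistic framework

Let $(\Omega_1,\mathcal A_1,\mathbb P_1)$ carry the sample and $(\Omega_2,\mathcal A_2,\mathbb P_2)$ the resampling mechanism. We use outer expectations, measurable covers and measurable hulls as in [8, Chapter 1.2]. For bounded maps $U_n:\Omega_1\to[0,\infty)$, we write
$$U_n\to_*0\quad\text{when}\quad (U_n)^*_{\Omega_1}\to0,\ \ \mathbb P_1\text{-a.s.}$$
**Convention.** Theorems 1–3, Corollaries 1–2 and Proposition 1 also hold when $\to_*$ is read throughout as convergence in outer $\mathbb P_1$-probability. The proofs cover both readings.

A *null sequence* is a nonrandom sequence of positive numbers tending to zero. In a metric space, $B(z,r)$ is the open ball and $A^r:=\bigcup_{z\in A}B(z,r)$. The set $BL_1$ consists of the real functions with $\|L\|_\infty+\mathrm{Lip}(L)\le1$. Let $X$ be an arbitrary map from a probability space to a metric space, and let $\lambda$ be a Borel law on the latter. The bounded Lipschitz and Prokhorov discrepancies are
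$$\beta(X,\lambda):=\sup_{L\in BL_1}\Big|\mathbb E^*L(X)-\int L\,d\lambda\Big|,$$
$$\pi(X,\lambda):=\inf\big\{r>0:\ \mathbb P^*(X\in A)\le\lambda(A^r)+r\ \text{ for all sets }A\big\}.$$
For a map on $\Omega_1\times\Omega_2$, they are computed on $\Omega_2$ with $\omega_1$ fixed, and are thus functions of $\omega_1$. Lemma 1 shows that they define the same convergence.

Let $(D,d_D)$ and $(E,d_E)$ be metric spaces. For each $n$ we are given a set $D_n\subset D$ and Borel laws $\mu_n$ on $D$ and $\nu_n$ on $E$. All three may depend on $\omega_1$ in an arbitrary way. We are also given arbitrary maps
$$g_n(\omega_1,\cdot,\cdot):\Omega_2\times D_n\to E,\qquad\omega_1\in\Omega_1 .$$
A sequence of maps $Z_n$ on $\Omega_1\times\Omega_2$ is *admissible* if $Z_n$ takes its values in $D_n$ and $\beta(Z_n,\mu_n)\to_*0$. We write $g_n(Z_n)$ for the map $(\omega_1,\omega_2)\mapsto g_n(\omega_1,\omega_2,Z_n(\omega_1,\omega_2))$.

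Theorem 1 of [10] concerns the following case. The sets $D_n$ are nonrandom, $\mu_n=\mu$ is fixed and carried by a separable Borel set $D_0$, and $g_n$ does not depend on $\omega_2$. Given a Borel map $g:D\to E$, it makes two assumptions.

**(V1)** For almost every $\omega_1$, one has $g_n(\omega_1,z_n)\to g(z)$ whenever $z_n\in D_n$ and $z_n\to z\in D_0$.

**(V2)** For all $z\in D_0$, $n\geq 1$ and $\delta>0$, the supremum of $d_E(g_n(\omega_1,y),g(z))$ over $y\in D_n\cap B(z,\delta)$ is measurable in $\omega_1$.

Its conclusion is that $\beta(g_n(Z_n),\mu\circ g^{-1})\to_*0$ for every admissible sequence.

Assumption (V2) cannot simply be deleted. On $[0,1]$ there are sets $A_n\downarrow\emptyset$ of outer measure one. The maps $g_n=\mathbb 1_{A_n}(\omega_1)$ satisfy (V1) with $g=0$, but not the conclusion.

### 1.3 A characterisation of the maps preserving convergence

Fix $n$, $\omega_1$ and $\delta>0$. For a map $c:\Omega_2\times D\to E$, let $\Delta_n(\delta,c)$ be the infimum of those $\epsilon>0$ for which there are $C_0\in\mathcal A_2$ and a Borel set $C_1\subset D$ with
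$$\mathbb P_2(\Omega_2\setminus C_0)+\mu_n(D\setminus C_1)\le\epsilon \tag{1}$$
and such that, with $C:=C_0\times C_1$,
$$d_E\big(g_n(\omega_1,\omega_2,y),c(\omega_2,z)\big)<\epsilon\quad\text{for all }(\omega_2,z)\in C,\ y\in D_n\cap B(z,\delta). \tag{2}$$
We compare $g_n$ with Borel measurable maps of a single variable:
$$R_{n,0}(\delta):=\inf_{h:\Omega_2\to E}\big\{\Delta_n(\delta,h)+\pi(h,\nu_n)\big\},\qquad R_{n,1}(\delta):=\inf_{h:D\to E}\big\{\Delta_n(\delta,h)+\pi(h,\nu_n)\big\}.$$
In $\pi(h,\nu_n)$, the map $h$ is regarded as a random element on $(\Omega_2,\mathbb P_2)$ in the first case and on $(D,\mu_n)$ in the second. Finally, put
$$R_n(\delta):=\min\{R_{n,0}(\delta),R_{n,1}(\delta)\}.$$
These functions of $\omega_1$ are nondecreasing in $\delta$, and satisfy $\Delta_n\le1$ and $R_{n,j}\le2$.

For $\epsilon\in(0,1)$, let $N(\nu,\epsilon)$ be the least cardinality of a finite set $F\subset E$ with $\nu(F^\epsilon)\ge1-\epsilon$, or $\infty$ if there is none. The next two assumptions are used only for necessity.

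**(H1)** $\mathbb P_2$ is nonatomic, each $\mu_n(\omega_1)$ is separable, and an admissible sequence exists.

**(H2)** For each $\epsilon\in(0,1)$, the function $\sup_nN(\nu_n,\epsilon)$ is bounded by a finite measurable function on $\Omega_1$.

Assumption (H2) holds when $\nu_n=\nu$ is a fixed separable law, or a Markov kernel carried by a fixed separable set. Indeed, one can take for $F$ the shortest suitable initial segment of a dense sequence.

**Theorem 1** *Consider the following assertions.*

*(i) For every admissible sequence $(Z_n)$, one has $\beta(g_n(Z_n),\nu_n)\to_*0$.*

*(ii) For every null sequence $(\delta_n)$, one has $R_n(\delta_n)\to_*0$.*

*Then (ii) implies (i). Under (H1) and (H2), the two are equivalent. If, in addition, the $g_n$ do not depend on $\omega_2$, the equivalence also holds with $R_{n,1}$ in place of $R_n$.*

The alternative that achieves the minimum in $R_n$ may change with $n$ and with $\omega_1$, even nonmeasurably. Note that necessity refers to all admissible sequences: a particular sequence may converge after transformation although (ii) fails.

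Theorem 1 follows from an inequality for fixed $n$ and $\omega_1$. Define the worst output error
$$W_n(\delta):=\sup\big\{\pi(g_n(Z),\nu_n):\ Z:\Omega_2\to D_n,\ \pi(Z,\mu_n)<\delta\big\}, \tag{3}$$
with $\sup\emptyset:=0$.

**Theorem 2** *Fix $n$, $\omega_1$ and $\delta>0$. Then*
$$W_n(\delta)\le R_n(\delta)+\delta .$$
*Assume that $\mathbb P_2$ is nonatomic, that $\mu_n$ and $\nu_n$ are separable, and that the set in (3) is nonempty. Then, for every $\epsilon\in(0,1)$,*
$$R_n(\delta)\le2\delta+4\epsilon+150\,\frac{1+\log N(\nu_n,\epsilon)}{\epsilon}\,W_n(3\delta).$$

The first inequality transfers rates of convergence from $Z_n$ to $g_n(Z_n)$. The constants in the second do not depend on $D$, $\mu_n$ or $g_n$. This uniformity is what allows us to dispense with measurability in $\omega_1$.

We now return to a prescribed limit map. In the next two corollaries, $\mu_n=\mu$ is fixed and carried by a separable Borel set $D_0$, and $g:D\to E$ is Borel with $g(D_0)$ separable. Products carry the maximum distance, and $\tilde\nu$ is the image of $\mu$ under $z\mapsto(z,g(z))$.

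**Corollary 1** *Assume that*
$$\Delta_n(\delta_n,g)\to_*0\quad\text{for every null sequence }(\delta_n). \tag{4}$$
*Then every admissible sequence satisfies*
$$\beta\big((Z_n,g_n(Z_n)),\tilde\nu\big)\to_*0, \tag{5}$$
*and in particular $\beta(g_n(Z_n),\mu\circ g^{-1})\to_*0$. Conversely, under (H1), if (5) holds for every admissible sequence, then (4) holds.*

When $g_n$ does not depend on $\omega_2$, condition (4) can be checked one point at a time. Put
$$o_n(z,\delta):=1\wedge\sup_{y\in D_n\cap B(z,\delta)}d_E\big(g_n(\cdot,y),g(z)\big).$$

**Corollary 2** *Assume that the $g_n$ do not depend on $\omega_2$, and that*
$$o_n(z,\delta_n)\to_*0\quad\text{for each }z\in D_0\text{ and each null sequence }(\delta_n). \tag{6}$$
*Then (4) holds, and hence so does (5).*

The exceptional set in (6) may depend on $z$. We check in §3.3 that Theorem 1 of [10] is a special case of Corollary 2.

**Remarks.**

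1. Condition (4) is strictly weaker than (V1)–(V2). Let $\mu$ be uniform on $D_n=D=[0,1]$, let $g=0$, and let $g_n(\omega_1,y)=\mathbb 1\{y=\theta_n(\omega_1)\}$ for arbitrary maps $\theta_n$. Then $\Delta_n(\delta,g)\le2\delta$. Yet (V2) may fail, and (V1) fails at every $z$ when $(\theta_n)$ is dense.

2. The rectangle in (2) cannot be replaced by a set of large product measure. With the same $\mu$ and $\Omega_2=[0,1]$, take $g_n(\omega_2,y)=\mathbb 1\{y=\omega_2\}$. This map vanishes on $B(z,\delta)$ unless $|z-\omega_2|<\delta$. However, $Z_n=\omega_2$ gives $g_n(Z_n)=1$.

3. Assumption (H2) cannot be dropped. Embed the cubes $\{0,1\}^n$, with the normalised Hamming distance, in $E=L^1[0,1]$. Let $\xi_n(\omega_2)$ have the uniform law $\nu_n$ on the $n$-th cube. Let $\mu$ be uniform on $D_n=D=\{0,1\}$, and set $g_n(\cdot,0)=\xi_n$ and $g_n(\cdot,1)=1-\xi_n$.

   Every $Z$ satisfies $\mathbb P_2^*(g_n(Z)\in A)\le2\nu_n(A)$. The Efron–Stein inequality for $d_E(\cdot,A)$ gives $\nu_n(A)(1-\nu_n(A^r))r^2\le1/(4n)$. Distinguishing whether $\nu_n(A)\le r/2$, with $r=n^{-1/4}$, we get $\pi(g_n(Z),\nu_n)\le n^{-1/4}$. Thus (i) holds. But $R_n(\delta)\ge1/4$, because $d_E(\xi_n,1-\xi_n)=1$ and no ball of radius $1/4$ has $\nu_n$-mass above $1/2$.

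4. A version in outer probability is stated in [10, Corollary 1]. As printed in the HAL version, its hypothesis lets the radius of the local supremum depend on $n$, which is not enough. The choice $D=\mathbb R$, $D_0=\{0\}$, $g=0$, $g_n(y)=1\wedge n|y|$ and $Z_n=1/n$ is a counterexample. Corollaries 1 and 2, read in outer probability, provide a replacement.

### 1.4 Application to the multisample bootstrap with unknown dependence

In [10, §1.4], several bootstrap processes converge jointly because they are independent. Suppose instead that only their separate limits are known, as may happen when they share resampling weights. We ask which statistics still have a determined limit.

Let $D=S_1\times\dots\times S_k$ and $D_n=D_{n,1}\times\dots\times D_{n,k}$. Let $\mu_{n,j}$ be a Borel law on the metric space $S_j$, again depending arbitrarily on $\omega_1$. We now call $Z_n=(Z_{n,1},\dots,Z_{n,k})$, with values in $D_n$, admissible if
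$$\beta(Z_{n,j},\mu_{n,j})\to_*0\quad\text{for each }1\le j\le k.$$
In (3), replace $\pi(Z,\mu_n)$ by $\max_{1\le j\le k}\pi(Z_j,\mu_{n,j})$. In (H1), require each of these $k$ laws to be separable.

Put $S_0:=\Omega_2$ and $\mu_{n,0}:=\mathbb P_2$. A *box* is a product $C=C_0\times\dots\times C_k$ of measurable sets, and its *defect* is $\sum_{j=0}^k\mu_{n,j}(S_j\setminus C_j)$. Define $\Delta_n(\delta,c)$ by requiring (2) on a box of defect at most $\epsilon$, and put
$$R_n(\delta):=\min_{0\le j\le k}\ \inf_{h:S_j\to E}\big\{\Delta_n(\delta,h)+\pi(h,\nu_n)\big\},$$
where $h$ is Borel measurable on $(S_j,\mu_{n,j})$. For $k=1$ these are the definitions of §1.3.

**Theorem 3** *In this setting, assertion (ii) of Theorem 1 implies assertion (i), and the two are equivalent under (H1) and (H2). Moreover,*
$$W_n(\delta)\le R_n(\delta)+k\delta. \tag{7}$$
*If $\mathbb P_2$ is nonatomic, the laws $\mu_{n,1},\dots,\mu_{n,k},\nu_n$ are separable, and the set defining $W_n(\delta)$ is nonempty, then for every $\epsilon\in(0,1)$,*
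$$R_n(\delta)\le2k\delta+4\epsilon+150k^2\,\frac{1+\log N(\nu_n,\epsilon)}{\epsilon}\,W_n(3\delta). \tag{8}$$

This can be read as a converse to Slutsky's lemma. In that lemma all limits but one are constant, so that the statistic depends asymptotically on one variable. Under (H1) and (H2), Theorem 3 shows that such a reduction to one variable is the only way in which marginal limits can determine the limit of a statistic.

## 2 Statistical applications: self normalised processes in empirical likelihood

The confidence tubes of [9] are calibrated by a quadratic form in a Gaussian process. Let $\mathfrak T$ be a nonempty set, $D_n=D=\ell^\infty(\mathfrak T)^p$ and $E=\ell^\infty(\mathfrak T)$. We norm $D$ by the supremum over $t$ of the Euclidean norm. Let $\mathcal M$ be the space of bounded maps from $\mathfrak T$ to the symmetric $p\times p$ matrices, normed by the supremum of the operator norm. For $M\in\mathcal M$, put
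$$\Psi_M(\phi)(t):=\phi(t)^\top M(t)\phi(t).$$
Fix $M\in\mathcal M$ and a separable law $\mu_n=\mu$ on $D$, and let $\nu:=\mu\circ\Psi_M^{-1}$. Let $M_n:\Omega_1\times\Omega_2\to\mathcal M$ be arbitrary maps.

**Proposition 1** *If*
$$\mathbb P_2^*\big(\|M_n-M\|>a\big)\to_*0\quad\text{for every }a>0, \tag{9}$$
*then $\beta(\Psi_{M_n}(Z_n),\nu)\to_*0$ for every admissible sequence.*

*Conversely, suppose that $\mathbb P_2$ is nonatomic and that, under $\mu$, each $\phi(t)$ is centred Gaussian with invertible covariance matrix $\Sigma(t)=M(t)^{-1}$. If $\beta(\Psi_{M_n}(Z_n),\nu)\to_*0$ for every admissible sequence, then (9) holds.*

In [10, §2], $Z_n$ is the bootstrap version of a normalised plug-in estimator. The map $M_n$ is an inverse variance estimator computed from the sample, and is uniformly consistent in outer probability. Consistency of $\Psi_{M_n}(Z_n)$ is obtained there when all trajectories are separable with respect to a common countable subset of $\mathfrak T$.

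The first part of Proposition 1 removes that assumption and allows the variance to be recomputed from the resample. It could also be reached by a Slutsky argument. The converse uses the dichotomy of Theorem 1. It shows that a symmetric normalisation of this Gaussian limit is valid for all admissible inputs only if it is uniformly consistent.

## 3 Proofs

### 3.1 Proof of Theorems 1, 2 and 3

We work in the setting of §1.4. Theorems 1 and 2 are the case $k=1$, apart from the last sentence of Theorem 1, which is proved at the end of §3.1.5.

#### 3.1.1 Some preliminary properties

The first lemma is the usual comparison of the two metrics, written for outer probabilities.

**Lemma 1** *One has $\beta(X,\lambda)\le2\pi(X,\lambda)$ and $\pi(X,\lambda)\le\sqrt{2\beta(X,\lambda)}$.*

**Proof:** Let $r>\pi(X,\lambda)$ and $L\in BL_1$, with $a=\|L\|_\infty$ and $b=\mathrm{Lip}(L)$. Since $\{L>t\}^r\subset\{L>t-br\}$,
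$$\mathbb E^*L(X)=-a+\int_{-a}^a\mathbb P^*(L(X)>t)\,dt\le\int L\,d\lambda+br+2ar\le\int L\,d\lambda+2r.$$
Apply this to $-L$ and use $\mathbb E^*L(X)\ge-\mathbb E^*(-L(X))$ to obtain the first inequality.

Next, for $A\neq\emptyset$ and $r\le1$, the test function $(1-d(\cdot,A)/r)_+$ gives
$$\mathbb P^*(X\in A)\le\lambda(A^r)+2\beta(X,\lambda)/r.$$
Together with $\pi\le1$, this gives the second inequality. $\square$

**Lemma 2** *Let $U_n$ be bounded nonnegative maps on $\Omega_1$.*

*(a) If $U_n\to_*0$, there is a null sequence $(\delta_n)$ with $\mathbb 1\{U_n\ge\delta_n\}\to_*0$.*

*(b) Suppose that for each $\epsilon>0$ there are a finite measurable function $\Lambda\ge0$ and a sequence $V_n\to_*0$ such that $U_n\le\epsilon+\Lambda V_n$ on $\Omega_1$ for all large $n$. Then $U_n\to_*0$.*

**Proof:** For (a), choose $n_1<n_2<\dots$ with $\mathbb P_1(\sup_{n\ge n_m}U_n^*\ge1/m)\le2^{-m}$. Put $\delta_n=1/m$ for $n_m\le n<n_{m+1}$, and apply the Borel–Cantelli lemma. For convergence in outer probability, make the same choice with the supremum outside the probability.

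Assertion (b) follows from $U_n^*\le\epsilon+\Lambda V_n^*$ a.s. $\square$

In §3.1.2 and §3.1.4, we fix $n$ and $\omega_1$ and write $g,\mu_j,\nu,\Delta,R,W$ without the index $n$. We keep the notation $D_n$ and $D_{n,j}$ for the domains.

#### 3.1.2 Proof of (7)

Let $Z:\Omega_2\to D_n$ satisfy $\pi(Z_l,\mu_l)<\delta$ for $1\le l\le k$. Take an index $j$, a measurable $h:S_j\to E$, and numbers $\epsilon>\Delta(\delta,h)$ and $r>\pi(h,\nu)$. Let $C$ be a box of defect at most $\epsilon$ on which (2) holds with $c=h$.

Given $A\subset E$, remove $h^{-1}(A^\epsilon)$ from $C_j$. The resulting box $C'$ has defect at most $\epsilon+\nu(A^{\epsilon+r})+r$. For $l\ge1$, the $\delta$-neighbourhood of $S_l\setminus(C_l')^\delta$ misses $C_l'$, so that
$$\mathbb P_2^*\big(Z_l\notin(C'_l)^\delta\big)\le\mu_l(S_l\setminus C_l')+\delta.$$

Suppose that $\omega_2\in C'_0$ and that $Z_l(\omega_2)\in(C'_l)^\delta$ for all $l\ge1$. Then there is $z$ with $(\omega_2,z)\in C'$ and $d_D(Z(\omega_2),z)<\delta$. By (2), $g(Z)(\omega_2)$ is at distance less than $\epsilon$ from a point outside $A^\epsilon$, so it does not belong to $A$. Hence
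$$\mathbb P_2^*(g(Z)\in A)\le\nu(A^{\epsilon+r})+\epsilon+r+k\delta.$$
Thus $\pi(g(Z),\nu)\le\epsilon+r+k\delta$, and (7) follows by taking infima. $\square$

#### 3.1.3 A rigidity lemma on finite sets

Let $T_0,\dots,T_k$ be finite sets with probabilities $p_0,\dots,p_k$. Put $T=\prod_jT_j$ and $p=\bigotimes_jp_j$. A *coupling* is a probability on $T$ with marginals $p_0,\dots,p_k$. The next lemma is the source of the dichotomy.

**Lemma 3** *Let $\lambda$ be a probability on a finite set $K$, and let $\Gamma(t)$ be a nonempty subset of $K$ for each $t\in T$. Suppose that, for every coupling $\gamma$ and every $J\subset K$,*
$$\gamma\{t:\Gamma(t)\cap J\ne\emptyset\}\le\lambda(J)+\eta. \tag{10}$$
*Then there are sets $T'_l\subset T_l$, an index $j\in\{0,\dots,k\}$ and a map $f:T_j\to K$ such that*
$$\sum_{l=0}^kp_l(T_l\setminus T'_l)\le8k(k+1)\eta$$
*and $\Gamma(t)=\{f(t_j)\}$ for all $t\in T':=\prod_lT'_l$.*

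**Proof:** Choose $G(t)\in\Gamma(t)$ for each $t$. For $s,t\in T$ and $1\le j\le k$, let $s'$ and $t'$ be obtained from $s$ and $t$ by exchanging their $j$-th coordinates. Write $[e]$ for the unit mass at $e\in K$. For $e\in\Gamma(t)$, define the signed measure
$$\sigma_j(s,t,e):=[G(s)]+[e]-[G(s')]-[G(t')].$$
Let $B_j(s)$ be the set of $t$ such that $\sigma_j(s,t,e)\ne0$ for some $e\in\Gamma(t)$. For $B\subset T$, let $\theta(B)$ be the maximum of $\gamma(B)$ over all couplings.

*Step 1.* We prove that, for each $1\le j\le k$,
$$\sum_sp(s)\,\theta(B_j(s))\le8\eta. \tag{11}$$
Draw $s$ from $p$. Given $s$, draw $t$ from a coupling attaining $\theta(B_j(s))$. Choose $e=e(s,t)\in\Gamma(t)$ so that $\sigma:=\sigma_j(s,t,e)$ is nonzero whenever $t\in B_j(s)$. The left side of (11) is then $\mathbb P(\sigma\ne0)$.

Fix $J\subset K$, and consider the two pairs of labelled points
$$\big((s,G(s)),(t,e)\big)\qquad\text{and}\qquad\big((s',G(s')),(t',G(t'))\big).$$
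Call *upper* the pair with more labels in $J$, taking the first in case of a tie, and call the other *lower*. With an independent fair coin, select a member $(u^+,e^+)$ of the upper pair and a member $(u^-,e^-)$ of the lower pair.

In either pair, the two $l$-th coordinates are $s_l$ and $t_l$ in some order. Therefore, given $(s,t)$, each $u^\pm_l$ is a fair choice between $s_l$ and $t_l$. As $s_l$ and $t_l$ both have law $p_l$, the laws of $u^+$ and $u^-$ are couplings.

Since $e^\pm\in\Gamma(u^\pm)$, applying (10) to $J$ and to $K\setminus J$ gives
$$\mathbb P(e^+\in J)\le\lambda(J)+\eta,\qquad \mathbb P(e^-\in J)\ge\lambda(J)-\eta.$$
Consequently,
$$\tfrac12\mathbb E|\sigma(J)|=\mathbb P(e^+\in J)-\mathbb P(e^-\in J)\le2\eta.$$
If $\sigma\ne0$, some $x\in K$ has $|\sigma(\{x\})|\ge1$. Pairing the sets $J$ that differ only at $x$, we see that the average of $|\sigma(J)|$ over all $J\subset K$ is at least $1/2$. Averaging the last display over $J$ proves (11).

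*Step 2.* By (11), we can fix $s$ such that $B:=\bigcup_{j=1}^kB_j(s)$ satisfies $\theta(B)\le8k\eta$. Linear programming duality gives real functions $\rho_l$ on $T_l$ with
$$\sum_{l=0}^k\rho_l(t_l)\ge\mathbb 1_B(t)\quad(t\in T),\qquad\sum_{l=0}^k\int\rho_l\,dp_l=\theta(B).$$
Since $\sum_l\min\rho_l\ge0$, we can make all the $\rho_l$ nonnegative by adding constants of sum zero. Put $T'_l:=\{\rho_l<1/(k+1)\}$. Then $T'$ misses $B$, and Markov's inequality gives
$$\sum_lp_l(T_l\setminus T'_l)\le(k+1)\theta(B)\le8k(k+1)\eta.$$

*Step 3.* If $T'$ is empty, any $j$ and $f$ will do, so assume it is not. As $s$ is now fixed, $G(s')$ is a function $a_j(t_j)$, and $G(t')$ is a function $b_j(t_{-j})$ of the other coordinates of $t$. For $t\in T'$, $e\in\Gamma(t)$ and $1\le j\le k$, we have
$$[G(s)]+[e]=[a_j(t_j)]+[b_j(t_{-j})]. \tag{12}$$
This identity determines $e$, so $\Gamma(t)=\{G(t)\}$ on $T'$.

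Suppose that $a_j(u)\ne G(s)$ for some $j\ge1$ and some $u\in T_j'$. Taking $t_j=u$ in (12) shows that $b_j\equiv G(s)$ on $\prod_{l\ne j}T_l'$. Then (12) gives $G(t)=a_j(t_j)$ throughout $T'$.

Otherwise, $a_j\equiv G(s)$ on $T_j'$ for every $j\ge1$. Then $G(t)=b_j(t_{-j})$ on $T'$ for every $j\ge1$. Since $T'$ is a product set, $G$ depends there on $t_0$ only. $\square$

#### 3.1.4 Proof of (8)

Fix $w>W(3\delta)$ and a set $F\subset E$ of cardinality $N=N(\nu,\epsilon)$ with $\nu(F^\epsilon)\ge1-\epsilon$. Let $K:=F\cup\{\dagger\}$, where $\dagger$ is an extra symbol, and put
$$\eta:=3w(1+\log N)/\epsilon,\qquad\kappa:=8k(k+1)\eta.$$
We first discretise the target space.

**Lemma 4** *There is a Borel map $q:E\to K$ with the following properties, where $\lambda:=\nu\circ q^{-1}$.*

*(a) One has $q\ne\dagger$ on $F^\epsilon$, and $d_E(x,q(x))<2\epsilon$ whenever $q(x)\ne\dagger$.*

*(b) If $\pi(X,\nu)<w$, then $\mathbb P^*(q(X)\in J)\le\lambda(J)+\eta$ for all $J\subset K$.*

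**Proof:** Choose a uniform random ordering of $F$ and, independently, a radius $\rho$ uniform on $[\epsilon,2\epsilon]$. Let $q(x)$ be the first $e\in F$ with $d_E(x,e)<\rho$, or $\dagger$ if there is none. Then (a) always holds. Let $H$ be the open set of those $x$ for which $q$ is not constant on $B(x,w)$.

Fix $x$, and consider the first $e\in F$ with $d_E(x,e)<\rho+w$. If there is none, or if $d_E(x,e)\le\rho-w$, then $x\notin H$. Thus $x\in H$ implies the following event: some $e\in F$ satisfies $|d_E(x,e)-\rho|<w$ and precedes every other point of $F$ that is at least as close to $x$.

For the $l$-th closest point of $F$, these two requirements hold together with probability at most $2w/(\epsilon l)$. The event is jointly measurable in $x$, $\rho$ and the ordering. Summing over $l$ and applying Fubini's theorem, we find a realisation with
$$\nu(H)\le2w(1+\log N)/\epsilon.$$
Since $(q^{-1}J)^w\subset q^{-1}J\cup H$, we get $\mathbb P^*(q(X)\in J)\le\lambda(J)+\nu(H)+w$, which proves (b). $\square$

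Next we discretise $S_j$ for $j\ge1$. Some map $Z_j$ with values in $D_{n,j}$ satisfies $\pi(Z_j,\mu_j)<\delta$, and therefore
$$\mu_j(D_{n,j}^\delta)\ge1-\delta. \tag{13}$$
By separability, $\mu_j$ is carried by countably many disjoint Borel sets of diameter at most $\delta$. By (13), we can retain finitely many of them, $Q_{j,1},\dots,Q_{j,m_j}$, of total mass at least $1-2\delta$, such that
$$Y_{j,i}:=D_{n,j}\cap Q_{j,i}^\delta\ne\emptyset,\qquad 1\le i\le m_j .$$
Let $Q_{j,0}$ be the rest of $S_j$, and let $Y_{j,0}:=D_{n,j}$. Put $T_j:=\{0,\dots,m_j\}$ and $p_j(i):=\mu_j(Q_{j,i})$.

Finally we discretise $\Omega_2$. For $\mathbf i=(i_1,\dots,i_k)$ and $e\in K$, put $Y_{\mathbf i}:=\prod_{j\ge1}Y_{j,i_j}$ and
$$A(\mathbf i,e):=\{\omega_2:\ q(g(\omega_2,y))=e\text{ for some }y\in Y_{\mathbf i}\}.$$
Let $\bar A(\mathbf i,e)\supset A(\mathbf i,e)$ be a measurable hull. These finitely many hulls generate a partition $(Q_{0,a})_{a\in T_0}$ of $\Omega_2$ into nonempty measurable sets. Define
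$$p_0(a):=\mathbb P_2(Q_{0,a}),\qquad\Gamma(a,\mathbf i):=\{e\in K:\ Q_{0,a}\subset\bar A(\mathbf i,e)\}.$$
Each $\Gamma(a,\mathbf i)$ is nonempty, because $\bigcup_eA(\mathbf i,e)=\Omega_2$.

**Lemma 5** *The map $\Gamma$ satisfies (10).*

**Proof:** Fix a coupling $\gamma$ and a set $J\subset K$. As $\mathbb P_2$ is nonatomic, each $Q_{0,a}$ can be split into parts of prescribed masses. Hence there is a measurable map $I=(I_1,\dots,I_k)$ on $\Omega_2$ with
$$\mathbb P_2(Q_{0,a}\cap\{I=\mathbf i\})=\gamma(a,\mathbf i).$$
For each $\omega_2$, choose $Z(\omega_2)\in Y_{I(\omega_2)}$, in such a way that $q(g(\omega_2,Z(\omega_2)))\in J$ whenever this is possible.

If $i\ge1$ and $Y_{j,i}$ meets a set $B\subset S_j$, then $Q_{j,i}\subset B^{2\delta}$. Since $I_j$ has law $p_j$, it follows that
$$\mathbb P_2^*(Z_j\in B)\le p_j(0)+\mu_j(B^{2\delta}).$$
So $\pi(Z_j,\mu_j)\le2\delta<3\delta$ for every $j\geq 1$, and therefore $\pi(g(Z),\nu)<w$.

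By the choice of $Z$,
$$\{q(g(Z))\in J\}=\bigcup_{\mathbf i}\bigcup_{e\in J}\big(\{I=\mathbf i\}\cap A(\mathbf i,e)\big).$$
Up to null sets, taking hulls commutes with finite unions and with intersection by a measurable set. The outer probability of this set is thus
$$\mathbb P_2\Big(\bigcup_{\mathbf i}\bigcup_{e\in J}\big(\{I=\mathbf i\}\cap\bar A(\mathbf i,e)\big)\Big)=\gamma\{t:\Gamma(t)\cap J\ne\emptyset\}.$$
Lemma 4(b) now gives (10). $\square$

Apply Lemma 3 to obtain $T'$, $j$ and $f$. Using (10) for the product coupling, together with $p(T\setminus T')\le\kappa$, we get
$$p_j(f\in J)\le\lambda(J)+\eta+\kappa,\qquad J\subset K. \tag{14}$$
Define $h:S_j\to E$ to be $f(i)$ on $Q_{j,i}$ if $f(i)\ne\dagger$, and a fixed point of $F$ otherwise. By Lemma 4(a), we have $\lambda(\{\dagger\})\le\epsilon$ and $\lambda(A\cap F)\le\nu(A^{2\epsilon})$ for all $A\subset E$. Taking $J=(A\cap F)\cup\{\dagger\}$ in (14) yields
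$$\pi(h,\nu)\le2\epsilon+\eta+\kappa. \tag{15}$$

Start from the box with sides $\bigcup_{i\in T_l'}Q_{l,i}$. Remove $Q_{l,0}$ from the $l$-th side for each $l\ge1$, and remove from the $j$-th side the cells on which $f=\dagger$. By (14), the resulting box $C$ has defect at most
$$\kappa+2k\delta+(\epsilon+\eta+\kappa).$$

Let $(\omega_2,z)\in C$ lie in the cell indexed by $t=(a,\mathbf i)\in T'$, and let $y\in D_n\cap B(z,\delta)$. Then $y\in Y_{\mathbf i}$. With $e:=q(g(\omega_2,y))$, we have $\omega_2\in A(\mathbf i,e)\subset\bar A(\mathbf i,e)$, so that $e\in\Gamma(t)=\{f(t_j)\}$. Hence $e$ belongs to $F$ and is the value of $h$ on this cell. By Lemma 4(a), $d_E(g(\omega_2,y),e)<2\epsilon$. This shows that
$$\Delta(\delta,h)\le2\epsilon+2k\delta+\eta+2\kappa. \tag{16}$$

Adding (15) and (16), we obtain
$$R(\delta)\le4\epsilon+2k\delta+\big(2+24k(k+1)\big)\eta\le4\epsilon+2k\delta+50k^2\eta.$$
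Letting $w\downarrow W(3\delta)$ proves (8). $\square$

#### 3.1.5 Passage to the limit

By Lemma 1, we may use $\pi$ in place of $\beta$.

Assume (ii), and let $(Z_n)$ be admissible. Apply Lemma 2(a) to $U_n:=\max_j\pi(Z_{n,j},\mu_{n,j})$ to obtain $(\delta_n)$. By (7), everywhere on $\Omega_1$,
$$\pi(g_n(Z_n),\nu_n)\le R_n(\delta_n)+k\delta_n+\mathbb 1\{U_n\ge\delta_n\}.$$
This proves (i).

Now assume (i), (H1) and (H2), and note that (H2) makes each $\nu_n$ separable. Let $(\delta_n)$ be a null sequence and let $(Z_n^0)$ be admissible. Since $R_n$ is nondecreasing, we may enlarge $(\delta_n)$. By Lemma 2(a), we may therefore assume that the sets
$$B_n:=\Big\{\max_j\pi(Z^0_{n,j},\mu_{n,j})\ge\delta_n\Big\}$$
satisfy $\mathbb 1_{B_n}\to_*0$.

For each $\omega_1\notin B_n$, choose a map $Z_n(\omega_1,\cdot):\Omega_2\to D_n$ with
$$\max_j\pi(Z_{n,j},\mu_{n,j})<3\delta_n,\qquad\pi(g_n(Z_n),\nu_n)\ge W_n(3\delta_n)-1/n.$$
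On $B_n$, put $Z_n:=Z_n^0$. This sequence is admissible, so (i) applies to it. By (8) and (H2), for each $\epsilon\in(0,1)$ there is a finite measurable function $\Lambda_\epsilon$ with
$$R_n(\delta_n)\le4\epsilon+2k\delta_n+2\,\mathbb 1_{B_n}+\Lambda_\epsilon\big(\pi(g_n(Z_n),\nu_n)+1/n\big).$$
Lemma 2(b) gives (ii).

It remains to prove the last sentence of Theorem 1. Let $k=1$, and suppose that $g_n$ does not depend on $\omega_2$. Since $R_n\le R_{n,1}$, it suffices to show that
$$R_{n,1}(\delta_n)\le4R_{n,0}(\delta_n)\quad\text{outside }B_n,\text{ when }\delta_n\le1/2.$$
This is clear if $R_{n,0}(\delta_n)\ge1/2$. Otherwise, take $R_{n,0}(\delta_n)<r<1/2$. There is a measurable map $\xi:\Omega_2\to E$ with $\pi(\xi,\nu_n)<r$, and a rectangle on which (1) and (2) hold with $\epsilon=r$ and $c=\xi$.

By (13), there are $z\in C_1$ and $y\in D_n\cap B(z,\delta_n)$. Put $e:=g_n(\omega_1,y)$. Then $d_E(\xi,e)<r$ on $C_0$, so the constant map $h\equiv e$ on $D$ satisfies $\Delta_n(\delta_n,h)\le2r$. Moreover,
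$$1-r\le\mathbb P_2(\xi\in B(e,r))\le\nu_n(B(e,2r))+r,$$
which gives $\pi(h,\nu_n)\le2r$. Hence $R_{n,1}(\delta_n)\le4r$. This completes the proof of Theorems 1, 2 and 3. $\square$

### 3.2 Proof of Corollary 1

Put $\tilde g_n(\omega_1,\omega_2,y):=(y,g_n(\omega_1,\omega_2,y))$, and let $\tilde R_n$ be the quantity $R_n$ associated with $\tilde g_n$ and $\tilde\nu$. Let $\tilde g(z):=(z,g(z))$ on $D_0$, extended by a constant elsewhere. This map is Borel and has the separable law $\tilde\nu$. Using it as $h$ gives
$$\tilde R_n(\delta)\le\Delta_n(\delta,g)+\delta.$$
Thus (4) implies (5), by Theorem 1.

For the converse, Theorem 1 gives $\tilde R_n(\delta_n)\to_*0$ for every null sequence. Fix $\epsilon\in(0,1)$. Since $g(D_0)$ is separable and $\mu$ is inner regular for closed sets, there are disjoint closed sets $F_1,\dots,F_m\subset D_0$, of total mass greater than $1-\epsilon$, such that each $g(F_l)$ has diameter at most $\epsilon$.

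Delete from each $F_l$ the points at distance less than $3r$ from another $F_{l'}$. For small enough $r\in(0,\epsilon)$, the union $G$ of what remains satisfies $\mu(G)\ge1-\epsilon$, and
$$z,z'\in G,\quad d_D(z,z')<3r\quad\Longrightarrow\quad d_E(g(z),g(z'))\le\epsilon. \tag{17}$$

Suppose that $\delta_n\le r$ and that $\tilde R_n(\delta_n)<r$ at $\omega_1$. Choose $j\in\{0,1\}$, a map $h$ on $S_j$ with $\pi(h,\tilde\nu)<r$, and a box of defect at most $r$ on which (2) holds for $\tilde g_n$ and $h$, with $r$ in place of $\epsilon$. The $r$-neighbourhood of the complement of $\tilde g(G)^r$ misses $\tilde g(G)$. Hence the set $\{h\notin\tilde g(G)^r\}$ has measure at most $\epsilon+r$.

Remove this set from the $j$-th side, and intersect the side in $D$ with $G$. The new box has defect at most $4\epsilon$. For $(\omega_2,z)$ in this box and $y\in D_n\cap B(z,\delta_n)$, the point $\tilde g_n(\omega_1,\omega_2,y)$ is at distance less than $2r$ from $(z',g(z'))$ for some $z'\in G$. Then $d_D(z,z')<3r$, and (17) gives
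$$d_E(g_n(\omega_1,\omega_2,y),g(z))<2r+\epsilon<4\epsilon.$$
Since $\Delta_n\le 1$, we conclude that for all large $n$, everywhere on $\Omega_1$,
$$\Delta_n(\delta_n,g)\le4\epsilon+\tilde R_n(\delta_n)/r.$$
Lemma 2(b) proves (4). $\square$

### 3.3 Proof of Corollary 2

Fix a null sequence $(\delta_n)$. For each $n$, partition $D_0$ into countably many Borel sets $Q$ such that both $Q$ and $g(Q)$ have diameter at most $\delta_n$. Put
$$O_{n,Q}:=1\wedge\sup\big\{d_E(g_n(\cdot,y),g(z')):\ y\in D_n\cap Q^{\delta_n},\ z'\in Q\big\}.$$
Choose measurable covers with $O_{n,Q}\le O_{n,Q}^*\le1$ everywhere. The function
$$\Phi_n(\omega_1,z):=\sum_QO^*_{n,Q}(\omega_1)\mathbb 1_Q(z)$$
is jointly measurable. For $z\in Q$, we have
$$o_n(z,\delta_n)\le O_{n,Q}\le o_n(z,2\delta_n)+\delta_n.$$
Hence (6) implies that $\Phi_n(\cdot,z)\to0$ almost surely, for each $z\in D_0$.

Put $\varphi_n:=\int\Phi_n(\cdot,z)\,d\mu(z)$. By Fubini's theorem and dominated convergence, $\varphi_n\to0$ almost surely. If (6) is read in outer probability, the same two theorems give $\mathbb E\varphi_n\to0$.

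When $\sqrt{\varphi_n(\omega_1)}<\epsilon\le1$, take $C_0=\Omega_2$ and $C_1=\{z\in D_0:\Phi_n(\omega_1,z)<\epsilon\}$. Then (1) holds by Markov's inequality, and (2) holds with $c=g$ and $\delta=\delta_n$. Thus $\Delta_n(\delta_n,g)\le\sqrt{\varphi_n}$, which proves (4). $\square$

**Deduction of Theorem 1 of [10].** Assume (V1) and (V2), and let an admissible sequence be given. Replace $D_0$ by its intersection with the support of $\mu$. For each $\delta>0$, inequality (13) holds for all large $n$. Hence $d_D(z,D_n)\to0$ for every $z\in D_0$.

Fix an $\omega_1$ for which the property in (V1) holds. Then $o_n(z,\delta_n)(\omega_1)\to0$ for each $z\in D_0$ and each null sequence. Otherwise we could choose offending points along a subsequence and complete them to a sequence $z_n\in D_n$ tending to $z$, contradicting (V1). By (V2) the $o_n(z,\delta_n)$ are measurable, so (6) holds.

For the same $\omega_1$, a diagonal argument gives $\lim_{\delta\downarrow0}\limsup_no_n(z,\delta)=0$. If $z'\in D_0\cap B(z,\delta)$, approximating $z'$ by points of $D_n$ and using (V1) gives
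$$1\wedge d_E(g(z'),g(z))\le\limsup_no_n(z,\delta).$$
So the restriction of $g$ to $D_0$ is continuous, and $g(D_0)$ is separable. Corollary 2 therefore applies.

### 3.4 Proof of Proposition 1

Here $g_n=\Psi_{M_n}$, and $g=\Psi_M$ is continuous.

Assume (9) and fix $\epsilon>0$. Choose $b>0$ with $\mu(\|\phi\|>b)\le\epsilon$, and put $a:=\epsilon/(2(b+1)^2)$. If $\|M_n-M\|\le a$, $\|\phi\|\le b$ and $\|y-\phi\|<\delta\le1$, then
$$\|\Psi_{M_n}(y)-\Psi_M(\phi)\|\le\epsilon/2+(2b+1)\|M\|\delta.$$
Take for $C_0$ the complement of a hull of $\{\|M_n-M\|>a\}$, and let $C_1=\{\|\phi\|\le b\}$. For any null sequence and all large $n$, this gives
$$\Delta_n(\delta_n,g)\le\epsilon+\mathbb P_2^*(\|M_n-M\|>a).$$
Lemma 2(b) and Corollary 1 prove the first assertion.

For the converse, let $\zeta$ be a standard Gaussian vector in $\mathbb R^p$.

**Lemma 6** *For each $a>0$ there is $r_0>0$ such that every symmetric matrix $B$ with $\pi(\zeta^\top B\zeta,\chi^2_p)\le2r_0$ satisfies $\|B-\mathbb I_p\|\le a$.*

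**Proof:** Suppose that $\zeta^\top B_m\zeta$ converges in law to $\chi^2_p$. The sequence $(B_m)$ is bounded. Otherwise, a subsequence of $B_m/\|B_m\|$ would converge to a symmetric matrix of norm one whose quadratic form vanishes almost everywhere.

Any limit point $B$ of $(B_m)$ satisfies $\zeta^\top B\zeta\sim\chi_p^2$. Comparing means and variances gives $\operatorname{tr}B=\operatorname{tr}B^2=p$. Hence $\operatorname{tr}\big((B-\mathbb I_p)^2\big)=0$, and so $B_m\to\mathbb I_p$. $\square$

An admissible sequence exists, since $\mu$ is a weak limit of finitely supported laws, and these can be realised on the nonatomic space $\Omega_2$. The law $\nu$ is separable. Theorem 1 therefore gives $R_n(1/n)\to_*0$.

Fix $a>0$. Take any $r\in(0,r_0]$ small enough that
$$(1+2^p)r<1\qquad\text{and}\qquad\chi_p^2([0,3r])<1-2r.$$
Suppose that $R_n(1/n)<r$ at $\omega_1$. Choose a map $h$ of one variable with $\pi(h,\nu)<r$, and a rectangle on which (1) and (2) hold with $\epsilon=r$ and $c=h$. For $\omega_2\in C_0$ and $t\in\mathfrak T$, put
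$$B:=\Sigma(t)^{1/2}M_n(\omega_1,\omega_2)(t)\,\Sigma(t)^{1/2}.$$
Under $\mu$, the variable $\Psi_{M_n}(\phi)(t)$ has the law of $\zeta^\top B\zeta$. The marginal of $\nu$ at $t$ is $\chi^2_p$.

We first rule out the alternative in which $h$ is a function of $\omega_2$. In that case, put $v:=h(\omega_2)(t)$ and $G:=\{x\in\mathbb R^p:|x^\top Bx-v|<r\}$. Taking $y=z$ in (2) gives $\mathbb P(\zeta\notin G)\le r$. The density of $\zeta/2$ is at most $2^p$ times that of $\zeta$, so $\mathbb P(\zeta/2\notin G)\le2^pr$. There is thus an $x$ such that both $x$ and $x/2$ belong to $G$, that is,
$$|x^\top Bx-v|<r\qquad\text{and}\qquad|x^\top Bx-4v|<4r.$$
It follows that $|v|<2r$. This holds for every $\omega_2\in C_0$, so
$$1-r\le\mathbb P_2\big(|h(\cdot)(t)|<2r\big)\le\chi_p^2([0,3r])+r,$$
contrary to the choice of $r$.

Hence $h$ is a function on $D$. For every $A\subset\mathbb R$, (1) and (2) give
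$$\mathbb P^*(\zeta^\top B\zeta\in A)\le\mu\big(h(\cdot)(t)\in A^r\big)+r\le\chi_p^2(A^{2r})+2r.$$
By Lemma 6, $\|B-\mathbb I_p\|\le a$. This holds for all $t\in\mathfrak T$ and all $\omega_2\in C_0$. Since
$$M_n(t)-M(t)=\Sigma(t)^{-1/2}(B-\mathbb I_p)\Sigma(t)^{-1/2},$$
we get $\|M_n-M\|\le a\|M\|$ on $C_0$. Therefore, everywhere on $\Omega_1$,
$$\mathbb P_2^*\big(\|M_n-M\|>a\|M\|\big)\le r+R_n(1/n)/r.$$
As $r$ can be taken arbitrarily small and $a>0$ is arbitrary, Lemma 2(b) proves (9). $\square$
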